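# Spectral Rigidity of the Flow-Matching Velocity: Recovering the Data Manifold with Dimension-Free Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

For data on a smooth manifold, the late-time Jacobian of the flow-matching velocity has two clusters of eigenvalues, one tangential and one normal. We prove a quantitative converse for arbitrary data. Let $\mathcal D$ be the mean squared distance of the normalized spectrum from its two flat-model values, integrated over the logarithmic noise scale. We first show that the eigenvalues control the eigenvectors: over any number of noise scales, the tangential–normal splitting rotates by only $O(\sqrt{\mathcal D})$ in probability. We then show that noiseless data with $\mathcal D<\infty$ have a law that is a sum of rectifiable measures. All but $C\mathcal D/\eta^2$ of the mass lies locally on $\eta$-Lipschitz graphs, and the tangent planes and intrinsic log-density can be read off at a single time. No reach, density, doubling or dimension hypothesis is made. The constants depend on neither the ambient nor the intrinsic dimension, and a matching estimate on graphs shows that the result is sharp.

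## 1 Introduction

Flow matching (FM) [2] carries a Gaussian to the data along a velocity field $v_t$. Xu, Yu and Fukumizu [1] analyze this field when the data come from a smooth density on a compact manifold of positive reach. They find that $\nabla v_t$ is mild along the manifold, strongly contractive across it, and nearly block diagonal. In particular, its spectrum is close to that of data spread uniformly on a plane.

The blocks are defined through the manifold, but the spectrum makes sense for any data. This suggests reversing the implication: *if the velocity Jacobian has the eigenvalues of manifold data, must there be a manifold, and how does the answer deteriorate with dimension?*

Convergence of the spectrum is not enough, since it holds for some singular continuous laws (Proposition 5.4). The eigenvalues also say nothing obvious about the eigenspaces, which could turn a little at every scale and never settle.

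**The forward direction is well studied.** Small-noise expansions of the score and its Jacobian are available for smooth manifolds and for manifolds with corners [1, 4, 5]. Such structure underlies spectral estimators of intrinsic dimension [3]. These results take the geometry as a hypothesis.

**The dimension bottleneck.** Geometric measure theory has several criteria for rectifiability [7–11]. They start from the distance between the measure and approximating planes. To our knowledge, their quantitative forms have dimension-dependent constants. Even the Hilbert-space Reifenberg theorem [13] retains a dependence on the intrinsic dimension.

**Contributions.** We work with one scalar, the spectral energy $\mathcal D$ defined in (2).

1. **Spectral rigidity** (Section 3). With or without target noise, $\mathcal D$ controls the rotation of the splitting, and hence the mixed tangential–normal block.
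2. **Recovery of the geometry** (Section 4). For noiseless targets, finite energy forces rectifiability. Small energy places most of the data on nearly flat graphs.
3. **Likelihood and sharpness** (Section 5). The intrinsic density is recovered from ambient quantities at one time. On nearly flat graphs, $\mathcal D$ is comparable to the mean squared oscillation of the tangent plane.

**Organization.** Section 2 fixes notation, Sections 3–5 state the results, and Section 6 discusses their scope. Appendix A covers related work. Complete proofs are in Appendices B–D.

## 2 Setup and the noising path

Throughout, $C$ and $c$ are positive absolute constants. For matrices and tensors, $\|\cdot\|$ is the Hilbert–Schmidt norm.

### 2.1 Data model

**Assumption 1.** $Y$ has law $\mu$ on $\mathbb R^d$ with finite second moment. The target is $X_1=Y+\sigma\xi$, where $\sigma\ge0$ and $\xi$ is an independent standard Gaussian.

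A measure is *$k$-rectifiable* if it is carried by countably many $k$-dimensional Lipschitz graphs and is absolutely continuous with respect to Hausdorff measure $\mathcal H^k$. The cases $k=0$ and $k=d$ are the atomic and the absolutely continuous measures.

Define
$$\mathsf m(r,z)=\mathbb E[Y\mid Y+r\xi=z],\qquad \mathsf A(r,z)=\nabla_z\mathsf m=r^{-2}\operatorname{Cov}(Y\mid Y+r\xi=z).$$
For a symmetric matrix $A$, let $P(A)$ project onto the eigenspaces with eigenvalue above $1/2$. This is a nearest orthogonal projection to $A$. We write $\delta(A)=\|A-P(A)\|$.

### 2.2 Flow matching and spectral energy

Let $X_t=(1-t)X_0+tX_1$, with $X_0$ an independent standard Gaussian. Let $p_t$ be its density, and set $v_t(x)=\mathbb E[X_1-X_0\mid X_t=x]$. For $0<t<1$, put
$$\sigma_t^2=(1-t)^2+t^2\sigma^2,\qquad \varepsilon_t=\frac{\sigma_t}{t},\qquad \omega_t=\frac{1-t}{t\sigma_t^2},\qquad \lambda_t=\omega_t-\frac1t .$$
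The Gaussian conditioning identity [1, Proposition 2.1] holds for every $\mu$ and gives
$$\nabla v_t(x)=J_t\big(\mathsf A(\varepsilon_t,x/t)\big),\qquad J_t(A):=\omega_tA-\lambda_tI. \tag{1}$$
For a projection $P$, the matrix $J_t(P)=t^{-1}P-\lambda_t(I-P)$ is the flat-model Jacobian.

If $e_1,\dots,e_d$ are the eigenvalues of $\nabla v_t(x)$, set
$$\Delta_t(x)^2=\sum_i\min\{|e_i-1/t|,\ |e_i+\lambda_t|\}^2 .$$
The *spectral energy* after time $t_0$ is
$$\mathcal D(t_0):=\int_{t_0}^1\mathbb E\,\Delta_t(X_t)^2\,\frac{dt}{\omega_t}
=\int_\sigma^{\varepsilon_{t_0}}\mathbb E\,\delta\big(\mathsf A(r,Y+r\xi)\big)^2\,\frac{dr}{r}. \tag{2}$$
The equality follows from (1) and $\frac{d}{dt}\log\varepsilon_t=-\omega_t$.

In the manifold model of [1], their Proposition 4.2 gives $\delta(\mathsf A(r,z))=O(\operatorname{dist}(z,\mathcal M)+r^2)$ on a fixed tube. The complement of the tube has exponentially small probability, so in that model $\mathcal D(t)=O(\varepsilon_t^2)$.

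### 2.3 The noising path

Fix $t_0$ and a Brownian motion $\beta$ independent of $Y$. For $s\ge0$, let
$$r_s=\varepsilon_{t_0}e^{-s/2},\qquad Z_s=Y+\beta(r_s^2).$$
Let $\mathbb E_s$ denote conditioning on $\mathcal F_s=\sigma(Z_u:u\le s)$. Define
$$m_s=\mathbb E_sY,\qquad w_s=\frac{Y-m_s}{r_s},\qquad A_s=\mathbb E_s[w_sw_s^\top]=\mathsf A(r_s,Z_s),\qquad T_s=\mathbb E_s[w_s^{\otimes3}].$$
We abbreviate $P_s=P(A_s)$, $Q_s=I-P_s$, $R_s=A_s-P_s$ and $\delta_s=\|R_s\|$.

One has $dZ_s=(Y-Z_s)\,ds+r_s\,dW_s$, where $W$ is a Brownian motion for $\sigma(Y)\vee\mathcal F_s$. The innovation $dB_s=dW_s+w_s\,ds$ is an $\mathcal F_s$-Brownian motion, and $Z$ is strong Markov. In these variables the stochastic localization equations [14, 15] read
$$dm_s=r_sA_s\,dB_s,\qquad dA_s=(A_s-A_s^2)\,ds+\sum_lT_s^l\,dB_s^l, \tag{3}$$
where $T^l=(T_{ijl})_{ij}$.

Up to sign, $A_s$ and $T_s$ are conditional central moments of the Gaussian vector $(Z_s-Y)/r_s$, so they have moments of every order. This remains true on bounded time intervals given $Z_0=z$, because $Y$ then has Gaussian tails.

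## 3 Spectral rigidity

The energy is a time integral, so it might overlook brief excursions during which the spectral gap closes. The first result shows that a defect always leaves an expected cost in the next unit of time.

**Proposition 3.1** (Persistence of the defect)**.** *For every finite stopping time $\tau$,*
$$\min\{1,\delta_\tau^2\}\le C\,\mathbb E_\tau\int_\tau^{\tau+1}\delta_s^2\,ds .$$

*Proof sketch.* The matrix $A_s$ is close to the conditional mean $M_s$ of a future projection. The defect of $M_s$ is measured by $M_s-M_s^2$, which is the conditional variance of that projection. Observation reduces a variance at a rate governed by the operator norm of $A_s$, so no trace, and hence no dimension, appears. See Appendix B. □

Let $\bar X_t=t\,(Y+\beta(\varepsilon_t^2))$. For each $t$, the pairs $(Y,\bar X_t)$ and $(Y,X_t)$ have the same law.

**Theorem 3.2** (Eigenvalues control the splitting)**.** *Let $0<t_0<t_1<1$ with $\varepsilon_{t_1}\ge2\sigma$, and let $P_0$ be the projection determined by $\nabla v_{t_0}(\bar X_{t_0})$. For $0<\eta\le1$,*
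$$\mathbb P\Big(\sup_{t_0\le t\le t_1}\omega_t^{-1}\big\|\nabla v_t(\bar X_t)-J_t(P_0)\big\|>\eta\Big)\le\frac{C\,\mathcal D(t_0)}{\eta^2}.$$

Outside this event, one splitting serves for the whole window, and its mixed block is at most $\eta\omega_t$. The number of noise scales in the window does not enter the constant.

*Proof sketch.* The eigenspaces rotate through entries $T_{ijl}$ with $i$ and $j$ in different clusters. The tensor is symmetric, and two of any three indices share a cluster. Thus every entry that rotates the eigenspaces also disturbs the eigenvalues. Itô's formula makes this quantitative while the gap is open, and Proposition 3.1 bounds the probability that it closes. □

## 4 Recovering the manifold

From now on $\sigma=0$. Then $X_1=Y$, $\varepsilon_t=(1-t)/t$ and $\omega_t^{-1}=t(1-t)$.

**Theorem 4.1** (Dimension-free rectifiability)**.** *Suppose $\mathcal D(t)<\infty$. Then $\mu=\sum_{k=0}^d\mu_k$, where the $\mu_k$ are mutually singular and $\mu_k$ is $k$-rectifiable. Let $\Pi(y)$ be the projection onto the approximate tangent plane at $y$.*

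*(a) The Jacobian has the tangential–normal structure of these planes:*
$$\mathbb E\min\Big\{1,\ \omega_t^{-2}\big\|\nabla v_t(X_t)-J_t(\Pi(X_1))\big\|^2\Big\}\le C\,\mathcal D(t).$$

*(b) For $0<\eta\le1$, there is a Borel set $G$ with*
$$\mu(G)\ge1-C\,\mathcal D(t)/\eta^2$$
*and the following property. If $U\subset G$ has diameter at most $\varepsilon_t$ and $y_0\in U$, then $U$ lies in an $\eta$-Lipschitz graph over the range of $\Pi(y_0)$, and $\|\Pi(y)-\Pi(y_0)\|\le\eta$ on $U$.*

The intrinsic dimension is a conclusion of the theorem, and it may differ between parts of the data.

*Proof sketch.* Theorem 3.2 produces a limiting plane. It also shows that at every scale the sample lies close to a parallel plane through its posterior mean. Two samples at distance $r$ can produce the same observation at noise level $r$, so they lie near a common plane. This gives the graphs. Absolute continuity comes from the likelihood process of the next section. See Appendix C. □

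## 5 Application: likelihood and sharpness

### 5.1 Intrinsic likelihood

Let $f$ be the intrinsic density, equal to $d\mu_k/d\mathcal H^k$ on the $k$-dimensional part. Let $k_t$ count the eigenvalues of $\nabla v_t(X_t)$ that are closer to $1/t$ than to $-\lambda_t$. Define
$$\widehat\ell_t=\log\big(t^dp_t(X_t)\big)+\frac{d-k_t}{2}\log(2\pi\varepsilon_t^2)+\frac{|X_0|^2}{2}-\frac{t^2}{2}\,\big|X_1-X_0-v_t(X_t)\big|^2 .$$
The last term is a multiple of the FM training loss at the sampled pair.

**Theorem 5.1.** *If $\mathcal D(t)<\infty$, then for $0<\eta\le1$,*
$$\mathbb P\big(|\widehat\ell_t-\log f(X_1)|>\eta\big)\le C\,\mathcal D(t)/\eta^2 .$$

### 5.2 Sharpness

**Proposition 5.2** (Two-sided estimate on graphs)**.** *There is an absolute $c_0>0$ with the following property. Let $X\sim\mathcal N(0,I_k)$ and $Y=(X,h(X))$, where $h:\mathbb R^k\to\mathbb R^{d-k}$ is Lipschitz and $\|\nabla h\|\le c_0$ almost everywhere. With $\xi'$ an independent standard Gaussian, put*
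$$\mathcal O(t)=\mathbb E\big\|\nabla h(X)-\mathbb E[\nabla h(X)\mid X+\varepsilon_t\xi']\big\|^2 .$$
*Then*
$$c\,\mathcal O(t)\le\mathcal D(t)\le C\big(\mathcal O(t)+k\varepsilon_t^4\big).$$

The term $k\varepsilon_t^4$ comes from the Gaussian density and is present even for $h=0$.

**Corollary 5.3.** *A probability measure is a sum of rectifiable measures if and only if it is absolutely continuous with respect to a countable mixture of laws of finite spectral energy.*

**Proposition 5.4.** *(i) The order $\mathcal D/\eta^2$ in Theorem 4.1(b) is optimal.*

*(ii) The exponent $2$ in (2) cannot be increased. There is a nonatomic singular law on $\mathbb R$ such that*
$$\int_0^1\sup_z\delta(\mathsf A(r,z))^p\,\frac{dr}{r}<\infty\qquad\text{for every }p>2 .$$

## 6 Discussion

The two-cluster spectrum found in [1], when attained with square-integrable error, already implies a block structure, tangent planes and an intrinsic density. Passing from the spectrum to the geometry costs no factor of dimension. The energy itself sums over all eigenvalues, so it can grow with dimension in a given model.

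The results concern the population velocity, and applying them to a trained field requires control of its Jacobian error. For $\sigma>0$ we prove only Theorem 3.2, since the energy does not involve scales below $\sigma$. That theorem follows the noising path, and we do not claim it along ODE trajectories. Finally, Corollary 5.3 concerns measure classes. It does not assert that every rectifiable law has finite energy.

## A Related work

The works [1, 3–6] extract geometry from scores or velocities under a geometric model for the data. The block decomposition of [1] is the direct motivation for our question.

The closest conclusions come from quantitative rectifiability. Following Jones [7], Tolsa and Azzam–Tolsa [8, 9] characterize rectifiability by square summability of $\beta$-numbers, assuming positive and finite upper density. Azzam, Tolsa and Toro [10] use $\alpha$-numbers with pointwise doubling, and show that doubling cannot be dropped. Dąbrowski [11] removes such side conditions by using $W_2$ flatness. The results of [12, 13] are independent of the ambient dimension when the intrinsic dimension is fixed. Theorem 4.1 assumes only information about eigenvalues and is independent of both dimensions. Its proof uses none of these criteria.

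Our main tool is Eldan's stochastic localization [14], which [17] applies to rectified flow. Bounding variance decay by the operator norm of the covariance is a basic idea of that method. Applying Itô's formula to trace functions of the covariance is also standard there [16].

Since $2P-I$ is orthogonal, Theorem 3.2 resembles the rigidity estimate of [18] for the map $2\mathsf m-\mathrm{id}$. The equation for the information density in Appendix C is the pointwise information–estimation identity [19]. Recovering a manifold density from a noisy ambient density is the theme of [20]. The last step of the upper bound in Proposition 5.2 is a Gaussian version of Dorronsoro's estimate [21].

## B Spectral rigidity proofs

**Proof of Proposition 3.1.** By the strong Markov property, it suffices to treat $\tau=0$ with arbitrary fixed $r_0$ and $Z_0$. All expectations in this proof are conditional on these values.

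Put $D=\mathbb E\int_0^1\delta_s^2\,ds$. Choose $h\in[\frac12,1]$ and $u\in[0,\frac14]$ with $\mathbb E\delta_h^2\le2D$ and $\mathbb E\delta_u^2\le4D$. For $s\le\frac14$, define
$$M_s=\mathbb E_sP_h,\qquad V_s=M_s-M_s^2,\qquad K_s=\mathbb E_s\Big[\delta_h^2+\int_0^1\delta_v^2\,dv\Big].$$
Then $\mathbb EK_s\le3D$. Since $0\preceq M_s\preceq I$, we have $V_s\succeq0$ and
$$\|V_s\|\le\delta(M_s)\le2\|V_s\|. \tag{4}$$

*Step 1: comparison of $M$ with $A$.* We have $A^2-A=(2P-I)R+R^2$. Equation (3) therefore gives
$$A_s=M_s+L_s+\Xi_s, \tag{5}$$
where
$$L_s=\mathbb E_s\Big[R_h+\int_s^h(2P_v-I)R_v\,dv\Big],\qquad \Xi_s=\mathbb E_s\int_s^hR_v^2\,dv .$$
Here $\|L_s\|\le2\sqrt{K_s}$, $\Xi_s\succeq0$ and $\operatorname{tr}\Xi_s\le K_s$.

Pair the identity $M_s-P_s=R_s-L_s-\Xi_s$ with $M_s-P_s$, whose operator norm is at most one. This yields
$$\|M_s-P_s\|^2\le\|M_s-P_s\|\big(\delta_s+2\sqrt{K_s}\big)+K_s .$$
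Consequently,
$$\|V_s\|\le\|M_s-P_s\|\le\delta_s+3\sqrt{K_s}. \tag{6}$$

*Step 2: rate of variance decay.* Write $dM_s=\sum_lH_s^l\,dB_s^l$. The vector $Z_s$ equals $Z_h$ plus independent Gaussian noise of variance $r_s^2-r_h^2$, and its martingale part is $r_s\,dB_s$. Differentiating Bayes' formula gives
$$H_s^l=\operatorname{Cov}_s(P_h,\zeta^l),\qquad \zeta=\frac{r_sZ_h}{r_s^2-r_h^2}.$$

Let $a=e^{-(h-s)}$. Given $Y$ and $\mathcal F_s$, the vector $Z_h$ is Gaussian with mean $(1-a)Y+aZ_s$ and covariance $r_s^2a(1-a)I$. As $h-s\ge\frac14$,
$$\operatorname{Cov}_s\zeta=A_s+\frac{a}{1-a}I\preceq(5+\delta_s)I .$$

For scalar $g$, Cauchy–Schwarz gives $|\operatorname{Cov}_s(g,\zeta)|^2\le(5+\delta_s)\operatorname{Var}_sg$. Apply this to each coordinate of $P_hx$, for fixed $x$, and sum. Since $P_h^2=P_h$, the variances add up to $x^\top V_sx$. Hence
$$\sum_l(H_s^l)^2\preceq(5+\delta_s)V_s .$$

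*Step 3: conclusion.* Itô's formula now gives
$$0\preceq V_0\preceq\mathbb EV_u+\mathbb E\int_0^u(5+\delta_s)V_s\,ds .$$
The Hilbert–Schmidt norm is monotone on positive semidefinite matrices. By (6) and Cauchy–Schwarz, $\|V_0\|\le C(\sqrt D+D)$. Then (4) and (5) give
$$\delta_0\le2\|V_0\|+2\sqrt{K_0}+K_0\le C(\sqrt D+D).$$
This implies $\min\{1,\delta_0^2\}\le CD$. □

Define
$$\rho=\inf\{s\ge0:\delta_s\ge1/10\},\qquad D_S=\mathbb E\int_0^{S+1}\delta_s^2\,ds .$$
On $[0,\rho]$, the projection $P_s$ is continuous and has constant rank.

**Lemma B.1.** *For $S<\infty$,*
$$\mathbb P(\rho\le S)+\mathbb E\int_0^{\rho\wedge S}\|T_s\|^2ds\le CD_S. \tag{7}$$
*For stopping times $\tau\le\tau'\le\rho\wedge S$,*
$$\mathbb E\|P_{\tau'}-P_\tau\|^2\le C\,\mathbb E\int_\tau^{\tau'}\|T_s\|^2ds. \tag{8}$$

*Proof.* Proposition 3.1 gives
$$\mathbb E\min\{1,\delta_{\rho\wedge S}^2\}\le CD_S, \tag{9}$$
which bounds $\mathbb P(\rho\le S)$.

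The trace function $F(A)=\delta(A)^2$ is smooth near $\{\delta\le1/10\}$, with gradient $2(A-P(A))$. Work in an eigenbasis of $A$, with eigenvalues $a_i$. The divided-difference formula [22, §V.3] gives
$$\tfrac12D^2F[H,H]=\sum_{i,j}c_{ij}H_{ij}^2 .$$
Here $c_{ij}=1$ if $a_i,a_j$ lie in the same cluster. Otherwise $c_{ij}=1-|a_i-a_j|^{-1}\ge-\frac14$.

Two of any three indices share a cluster, so $c_{ij}+c_{jl}+c_{il}\ge\frac12$. By the symmetry of $T$,
$$\sum_{i,j,l}c_{ij}T_{ijl}^2=\frac13\sum_{i,j,l}(c_{ij}+c_{jl}+c_{il})T_{ijl}^2\ge\frac16\|T\|^2 .$$
Also $2\langle R,A-A^2\rangle\ge-3\delta^2$ before $\rho$. Itô's formula on $\{\rho>0\}$ therefore gives
$$\frac16\,\mathbb E\int_0^{\rho\wedge S}\|T_s\|^2ds\le\mathbb E[\delta^2_{\rho\wedge S};\rho>0]+3D_S .$$
Together with (9), this proves (7).

For (8), write
$$P(A)=\frac1{2\pi i}\oint_{|z-1|=1/2}(z-A)^{-1}dz .$$
When $\delta(A)\le1/10$, the resolvent has operator norm at most $5/2$ on the contour. Differentiating twice shows that $D^2P[H,H]$ has *trace norm* at most $C\|H\|^2$. Moreover $DP[A-A^2]=0$, because this perturbation preserves the eigenspaces.

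Thus the drift of $P_s$ has trace norm at most $C\|T_s\|^2$ before $\rho$. Since the ranks agree,
$$\|P_{\tau'}-P_\tau\|^2=2\operatorname{tr}\big(Q_\tau(P_{\tau'}-P_\tau)\big).$$
The martingale part of the right side has mean zero, which gives (8). □

**Proof of Theorem 3.2.** For any $S<\infty$, we claim that
$$\mathbb P\Big(\sup_{s\le S}\|A_s-P_0\|>\eta\Big)\le CD_S/\eta^2. \tag{10}$$
On this event, at least one of the following occurs:

- $\rho\le S$;
- $\delta_s$ reaches $\eta/2$ by time $S$;
- $\|P_s-P_0\|$ reaches $\eta/2$ by time $\rho\wedge S$.

The first is bounded by (7). For the second, apply Proposition 3.1 at the hitting time, capped at $S$. For the third, apply (8) at the hitting time, capped at $\rho\wedge S$, and then (7). This proves (10).

Choose $S$ with $r_S=\varepsilon_{t_1}$. Then $r_{S+1}\ge\sigma$, so $D_S\le2\mathcal D(t_0)$. Identity (1) finishes the proof. □

## C Rectifiability and likelihood proofs

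We prove Theorems 4.1 and 5.1 together. Take $t_0=t$ and put
$$D=\mathbb E\int_0^\infty\delta_s^2\,ds=2\mathcal D(t),\qquad \Omega=\{\rho=\infty\}.$$
By (7), $\mathbb P(\Omega^c)\le CD$.

*Step 1: the limiting projection.* Apply (10) from time $n$ onward and let $n\to\infty$. It follows that $A_s$ converges almost surely to a projection. Given $Y=y$, the limit depends only on the germ of $\beta$ at zero. By Blumenthal's zero–one law, it equals $\Pi(Y)$ for a Borel function $\Pi$. Step 5 identifies $\Pi$ with the tangent projection.

By (7), (8) and Fatou's lemma, $\mathbb E[\|\Pi(Y)-P_0\|^2;\Omega]\le CD$. Combined with Proposition 3.1, this gives
$$\mathbb E\min\{1,\|A_0-\Pi(Y)\|^2\}\le CD, \tag{11}$$
which is Theorem 4.1(a). Since $\|P_s-\Pi(Y)\|\le2\|A_s-\Pi(Y)\|$, (10) also gives
$$\mathbb P\Big(\sup_s\|P_s-\Pi(Y)\|>\eta\Big)\le CD/\eta^2. \tag{12}$$

*Step 2: normal displacement.* Define
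$$\widehat w_{s,u}=\int_s^u\mathbf 1_{\{v<\rho\}}e^{-(v-s)/2}A_v\,dB_v,\qquad \widehat w_s=\widehat w_{s,\infty}.$$
Since $m_u\to Y$, (3) shows that $\widehat w_s=w_s$ on $\Omega$. Put
$$a(s)=\int_s^\infty e^{-(u-s)}\,\mathbb E\big[\delta_u^2+\|P_u-P_s\|^2;\,u<\rho\big]\,du .$$
By (8) and Fubini's theorem,
$$a(s)\le C\int_s^\infty e^{-(u-s)}\,\mathbb E\big[\delta_u^2+\|T_u\|^2;\,u<\rho\big]\,du .$$
Hence (7) yields
$$\int_0^\infty a(s)\,ds+\sum_{n\ge0}a(n)\le CD. \tag{13}$$
We have $\|Q_sA_u\|\le\delta_u+\|P_u-P_s\|$, and $\|A_u\|_{\rm op}\le1.1$ for $u<\rho$. The Itô isometry gives
$$\mathbb E|Q_s\widehat w_s|^2\le2a(s),\qquad \mathbb E|R_s\widehat w_{s,u}|^2\le2\,\mathbb E\delta_s^2\quad(s\le u\le\infty). \tag{14}$$

*Step 3: Lipschitz graphs.* Set $\eta'=\eta/10$. Let $\mathcal G$ be the event on which $\Omega$ occurs, $\sup_s\|P_s-\Pi(Y)\|\le\eta'$, and $|Q_nw_n|\le\eta'$ for every integer $n\ge0$. By (12)–(14), $\mathbb P(\mathcal G^c)\le CD/\eta^2$. Therefore
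$$G=\{y:\mathbb P(\mathcal G\mid Y=y)\ge3/4\}$$
satisfies $\mu(G^c)\le CD/\eta^2$.

Take distinct $y,y'\in G$ with $|y-y'|\le r_0$. Choose $n$ with $r_{n+1}<|y-y'|\le r_n$. Write $P^z=P(\mathsf A(r_n,z))$, and let $E_y$ be the set of $z$ satisfying
$$\|P^z-\Pi(y)\|\le\eta',\qquad |(I-P^z)(y-\mathsf m(r_n,z))|\le\eta'r_n .$$
This set has probability at least $3/4$ under $\mathcal N(y,r_n^2I)$. The same holds for $E_{y'}$ under $\mathcal N(y',r_n^2I)$. These two Gaussians are at total variation distance at most $(2\pi)^{-1/2}<1/2$, so $E_y\cap E_{y'}\ne\emptyset$.

A common point $z$ gives
$$\|\Pi(y)-\Pi(y')\|\le2\eta',\qquad |(I-\Pi(y))(y-y')|\le(1+2\sqrt e)\,\eta'|y-y'| .$$
For $U$ and $y_0$ as in the theorem, it follows that
$$|(I-\Pi(y_0))(y-y')|\le0.7\,\eta\,|y-y'|\qquad(y,y'\in U).$$
Since $0.7/\sqrt{1-0.49}<1$, the set $U$ is an $\eta$-Lipschitz graph over a subset of the range of $\Pi(y_0)$. Kirszbraun's theorem extends the graph to the whole range. This proves Theorem 4.1(b).

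The rank of $\Pi$ is constant on each such $U$, and $\mathcal D(t)\to0$ as $t\to1$. Hence $\mu_k:=\mu|_{\{\operatorname{rank}\Pi=k\}}$ is carried by countably many $k$-dimensional Lipschitz graphs.

*Step 4: the likelihood process.* Let $i_s$ be the logarithm of the posterior density with respect to $\mu$, evaluated at $Y$. Set
$$\ell_s=-i_s-\tfrac12|w_s|^2-\tfrac12\operatorname{rank}(P_s)\log(2\pi r_s^2).$$
Identify $Z_0$ with $X_t/t$. Then $w_0=t(X_1-X_0-v_t(X_t))$, and Bayes' formula gives $\ell_0=\widehat\ell_t$.

In the filtration enlarged by $Y$,
$$di_s=w_s\cdot dW_s+\tfrac12|w_s|^2ds,\qquad dw_s=(\tfrac12I-A_s)w_s\,ds-A_s\,dW_s .$$
Use $\|A\|^2-\operatorname{rank}P=2\langle R,P\rangle+\delta^2$. For $s<\rho$, Itô's formula gives
$$-d\ell_s=(Q_s-R_s)w_s\cdot dW_s+\Big[|Q_sw_s|^2+\tfrac12\delta_s^2-\langle R_s,w_sw_s^\top-P_s\rangle\Big]ds. \tag{15}$$

Let $N$ be the martingale term, stopped at $\rho$. By (13) and (14), $\mathbb E[\langle N\rangle_\infty;\Omega]\le CD$. Stopping when the bracket reaches $\eta^2$ gives
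$$\mathbb P\big(\sup_s|N_s|>\eta\big)\le2\eta^{-2}\,\mathbb E\min\{\langle N\rangle_\infty,\eta^2\}\le CD/\eta^2 .$$
The first two drift terms in (15) have total expectation at most $CD$ on $\Omega$.

The last drift term is linear in $R_s$, so we need cancellation. Apply Itô's formula to $u\mapsto\widehat w_{s,u}^\top R_s\widehat w_{s,u}$. On $\Omega$,
$$\langle R_s,w_sw_s^\top-P_s\rangle=\varphi_s+\int_s^\infty e^{-(u-s)}\langle R_s,A_u^2-P_s\rangle\,du, \tag{16}$$
where
$$\varphi_s=2\int_s^\infty\mathbf 1_{\{u<\rho\}}e^{-(u-s)/2}\,(A_uR_s\widehat w_{s,u})\cdot dB_u .$$
Before $\rho$, we have $\|A_u^2-P_s\|\le3\delta_u+\|P_u-P_s\|$. The integral in (16) therefore has expected absolute value at most $C(\mathbb E\delta_s^2+a(s))$ on $\Omega$. Its total contribution is at most $CD$.

For $\varphi$, the Itô isometry and (14) give
$$|\mathbb E\varphi_s\varphi_{s'}|\le Ce^{-|s-s'|/2}\big(\mathbb E\delta_s^2\;\mathbb E\delta_{s'}^2\big)^{1/2}.$$
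Thus $\mathbb E\big(\int_0^S\varphi_s\,ds\big)^2\le CD$ for every $S$. Combining these bounds,
$$\mathbb P(|\ell_S-\ell_0|>\eta)\le CD/\eta^2\qquad(S<\infty,\ 0<\eta\le1). \tag{17}$$
Applied from later starting times, (17) shows that $\ell_s$ converges in probability to a finite limit.

*Step 5: absolute continuity and the limits.* Put $\xi_s=(Z_s-Y)/r_s$, a standard Gaussian independent of $Y$. With $x=(y-Y)/r_s$,
$$e^{-i_s}=\int e^{\xi_s\cdot x-|x|^2/2}\,d\mu(y). \tag{18}$$
Restrict the integral to $|x|<1$ and apply Jensen's inequality. This gives
$$-i_s\ge\log\mu(B(Y,r_s))+\xi_s\cdot\bar x-\tfrac12,$$
where $\bar x$ depends only on $Y$ and $s$, and $|\bar x|\le1$.

The variables $\ell_s$ and $\xi_s\cdot\bar x$ are tight as $s\to\infty$, and $\mathbb E|w_s|^2\le d$. Also, $\operatorname{rank}P_s=\operatorname{rank}\Pi(Y)$ eventually. Hence
$$\liminf_{r\to0}r^{-k}\mu(B(y,r))<\infty\qquad\text{for }\mu_k\text{-almost every }y .$$
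On a $k$-dimensional Lipschitz graph, this ratio tends to infinity almost everywhere with respect to the part of $\mu$ singular to $\mathcal H^k$ [23, Theorem 2.12]. Therefore $\mu_k$ is $k$-rectifiable.

At $\mu_k$-almost every $y$, the measures $r^{-k}\mu(y+r\,\cdot)$ converge locally weakly to $f(y)\mathcal H^k$ on the approximate tangent plane, with $0<f(y)<\infty$. This is [24, Theorem 2.83] combined with the density theorem [23, Corollary 2.14]. In particular, $\sup_rr^{-k}\mu(B(y,r))<\infty$, so the Gaussian integral (18) and its moments converge.

Let $P_y$ be the tangent projection. For each fixed value $\xi$ of $\xi_s$, we obtain
$$A_s\to P_y,\qquad w_s\to-P_y\xi,\qquad r_s^{-k}e^{-i_s}\to(2\pi)^{k/2}f(y)\,e^{|P_y\xi|^2/2}.$$
Thus $\Pi(y)=P_y$, and $\ell_s\to\log f(Y)$ in probability. This completes Theorem 4.1. Letting $S\to\infty$ in (17) proves Theorem 5.1. □

## D Sharpness proofs

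**Proof of Proposition 5.2.** Fix a noise level $r$ and put $b=(1+r^2)^{-1/2}$. Condition on the first $k$ observed coordinates. Then $X=x_0+rbU$ with $U$ standard Gaussian. Define
$$g(U)=\frac{h(x_0+rbU)-\mathbb E_Uh(x_0+rbU)}{r},\qquad g_0(U)=(\mathbb E_U\nabla g)\,U .$$
Set $e=g-g_0$, $\gamma_r^2=\mathbb E_U|e|^2$, and $g_\theta=g_0+\theta e$ for $\theta\in[0,1]$.

The remaining observation, centered and rescaled, is $z=g(U)+\xi''$ with $\xi''$ standard Gaussian. Let
$$L_\theta=\exp\big(z\cdot g_\theta-|g_\theta|^2/2\big),$$
and let $A^\theta(z)$ be the covariance of $(bU,g_\theta(U))$ under the Gaussian law tilted by $L_\theta$.

The matrix $A^1$ is the true normalized posterior covariance. The matrix $A^0$ belongs to a linear graph, so its nonzero eigenvalues have the form $v/(v+r^2)$ with $v\ge1$. Thus
$$\delta(A^0)\le\sqrt k\,r^2. \tag{19}$$

*Step 1: moment bounds.* Let $\mathbb E_*$ treat $U$ and $z$ as independent standard Gaussians. Each $g_\theta$ is centered and satisfies $\|\nabla g_\theta\|\le c_0$. The Gaussian Poincaré and concentration inequalities give
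$$\mathbb P\big(|g_\theta|>c_0(1+x)\big)\le e^{-x^2/2}.$$
Also $\mathbb E_*L_\theta^p=\mathbb E_U\,e^{(p^2-p)|g_\theta|^2/2}$ for every real $p$. For a small absolute $c_0$, it follows that
$$N_\theta(z):=1+\big\|L_\theta(1+|g_\theta|)^3\big\|_{L^6(U)}+(\mathbb E_UL_\theta)^{-1}$$
satisfies $\mathbb E_*N_\theta^{26}\le C$. After decreasing $c_0$, we also have
$$\mathbb E_*\frac{L_1^2}{\mathbb E_UL_1}\le\big(\mathbb E_*L_1^4\;\mathbb E_*L_1^{-2}\big)^{1/2}\le\frac32. \tag{20}$$

*Step 2: comparison with the linear graph.* Let $H_0=1$, $H_1=U$ and $H_2=UU^\top-I$. By Gaussian hypercontractivity, Hilbert-valued polynomials of degree at most two have $L^3$ norm at most twice their $L^2$ norm. By duality, for Hilbert-valued $\Psi$,
$$\|\mathbb E_U[\Psi\otimes H_j]\|\le C\|\Psi\|_{L^{3/2}(U)}\qquad(j\le2). \tag{21}$$

With $V=(bU,g_\theta)$ and $\Sigma=\operatorname{diag}(b^2I_k,0)$,
$$A^\theta-\Sigma=\frac{\mathbb E_U[L_\theta(VV^\top-\Sigma)]}{\mathbb E_UL_\theta}-\frac{(\mathbb E_U[L_\theta V])^{\otimes2}}{(\mathbb E_UL_\theta)^2}.$$
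Up to powers of $b$, every block of these expectations has the form in (21), with $\Psi\in\{L_\theta,\ L_\theta g_\theta,\ L_\theta g_\theta g_\theta^\top\}$. In each case
$$\|\partial_\theta\Psi\|\le CL_\theta(1+|g_\theta|)^3\big(|z\cdot e|+|e|\big).$$
Hölder's inequality and the quotient rule give
$$\|\partial_\theta A^\theta\|\le CN_\theta^6\big(\|z\cdot e\|_{L^2(U)}+\gamma_r\big).$$

The true law of $z$ has density $\mathbb E_UL_1\le N_1$ with respect to the standard Gaussian, and $\mathbb E_*\|z\cdot e\|_{L^2(U)}^4\le3\gamma_r^4$. By Cauchy–Schwarz, the conditional mean of $\|A^1-A^0\|^2$ is at most $C\gamma_r^2$. With (19), this gives
$$\mathbb E\,\delta(A^1)^2\le C\big(\mathbb E\gamma_r^2+kr^4\big). \tag{22}$$

*Step 3: summation over scales.* Realize $X$ as $\mathsf B_1$ for a Brownian motion $\mathsf B$, and put $x=r^2/(1+r^2)$. Then $(x_0,X)$ has the law of $(\mathsf B_{1-x},\mathsf B_1)$. Define
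$$\Gamma_u=\mathbb E[\nabla h(\mathsf B_1)\mid\mathsf B_u],\qquad o(x)=\mathbb E\|\Gamma_1-\Gamma_{1-x}\|^2,\qquad \bar o(x)=\frac1x\int_0^xo(u)\,du .$$
The martingale representation $h(\mathsf B_1)=\mathbb Eh(\mathsf B_1)+\int_0^1\Gamma_u\,d\mathsf B_u$ gives
$$r^2\,\mathbb E\gamma_r^2=\int_{1-x}^1\mathbb E\|\Gamma_u-\Gamma_{1-x}\|^2du=x\big(o(x)-\bar o(x)\big)=x^2\,\bar o'(x).$$
Since $dx=2x^2r^{-3}dr$ and $0\le\bar o\le o$, we get $\int_0^{\varepsilon_t}\mathbb E\gamma_r^2\,dr/r\le\mathcal O(t)/2$. Integrating (22) proves the upper bound.

*Step 4: the lower bound.* Take $r=\varepsilon_t$. For centered scalar $F(U)$,
$$\mathbb E[F\mid z]=\mathbb E_U\big[F\,(L_1/\mathbb E_UL_1-1)\big].$$
By Cauchy–Schwarz and (20), its mean square is at most $\frac12\operatorname{Var}F$. Observing $z$ thus removes at most half the variance of each entry of $\nabla h(X)$.

Let $Y=(X,h(X))$ and $Y'=(X',h(X'))$ be conditionally independent posterior samples given the full observation. We conclude that
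$$\mathcal O(t)\le\mathbb E\|\nabla h(X)-\nabla h(X')\|^2 .$$
In block form, $\nabla h=\Pi_{21}\Pi_{11}^{-1}$ and $\Pi_{11}\succeq I/2$. Together with $\|\nabla h\|\le c_0$, this gives
$$\|\nabla h(X)-\nabla h(X')\|\le C\min\{1,\|\Pi(Y)-\Pi(Y')\|\}.$$
Applying (11) to both samples gives $\mathcal O(t)\le C\mathcal D(t)$. □

**Proof of Corollary 5.3.** One direction follows from Theorem 4.1. Conversely, a $k$-rectifiable measure is carried by countably many rotated graphs of arbitrarily small Lipschitz constant [24, Proposition 2.76]. On each graph, the law in Proposition 5.2 has finite energy and is equivalent to $\mathcal H^k$. For $k=0$ use point masses, and for $k=d$ use a Gaussian. □

**Proof of Proposition 5.4.** (i) Take $k=1$, $d=2$, $0<p\le1$ and $\eta\le c_0$. Choose $t$ with $\varepsilon_t^4\le p\eta^2$. Let $h$ vanish outside $[0,p]$, and let it consist there of symmetric teeth of slopes $\pm\eta$ and width at most $\varepsilon_t/2$. Proposition 5.2 gives $\mathcal D(t)\le Cp\eta^2$.

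The tangent projections on the two sides of a tooth differ by $2\sqrt2\,\eta/(1+\eta^2)>\eta$. Any admissible $G$ must therefore omit one side of each tooth, up to a null set. Hence $\mu(G^c)\ge cp\ge c\,\mathcal D(t)/\eta^2$.

(ii) Let $\alpha_j=1/(2\sqrt j)$, and consider the periodic Riesz product
$$\nu=\prod_{j\ge1}\big(1+\alpha_j\cos(16^jx)\big)\,dx .$$
It is nonatomic, and it is singular because $\sum\alpha_j^2=\infty$ [25, §V.7]. Take $d\mu\propto e^{-x^2/2}d\nu$. Every posterior is proportional to $e^{-(x-x_0)^2/2\tilde r^2}d\nu$, for some $x_0$ and with $\tilde r=r/\sqrt{1+r^2}$.

For small $r$, choose $n$ with $16^{-n-1}<\tilde r\le16^{-n}$. Write $\nu=\pi_n\nu_n$, where $\pi_n$ is the product of the first $n$ factors. Then
$$|(\log\pi_n)'|\le2\sum_{j\le n}\alpha_j16^j\le C\alpha_n/\tilde r .$$
In the Fourier expansion of $\nu_n-dx$, consider the terms with highest index $j$. Their frequencies have modulus at least $16^j/2$, and their coefficients have absolute sum at most $\alpha_j2^{j-n}$. Thus $\nu_n-dx$ has a primitive bounded by $C\alpha_n\tilde r$.

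For $\phi(u)=u^ie^{-u^2/2}$ with $i=0,1,2$, integration by parts now gives
$$\frac1{\tilde r\,\pi_n(x_0)}\int\phi\Big(\frac{x-x_0}{\tilde r}\Big)\,d\nu(x)=\int\phi(u)\,du+O(\alpha_n),$$
uniformly in $x_0$. Therefore
$$\sup_z|\mathsf A(r,z)-1|\le C(\alpha_n+r^2)\le C\big(\log(1/r)\big)^{-1/2}.$$
For $r\le1$ bounded away from zero, the supremum is bounded by periodicity and continuity. Its $p$-th power is thus integrable against $dr/r$ for every $p>2$. □
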